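# Exact reduction of analytic control-affine ensemble problems to optimal control with uncertainty only in the cost

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Ensemble control; Uncertain parameters; Nonlinear system; Realization theory

## Abstract

Ensemble control problems, whose dynamics depend on an uncertain parameter, are regarded as more general than problems with deterministic dynamics and an uncertain cost. This paper asks whether they really are. We consider control-affine ensembles with a Bolza cost, bounded controls and trajectories, and a parameter ranging over a box. If the data are real analytic, we prove that for every finite $k$ the ensemble cost is exactly the cost of a problem with finite-dimensional deterministic dynamics and $C^k$ data. This covers pulse design for the Bloch equations, although the state dimension we use is far too large for computation. The result is sharp in two respects, both shown on a two-state polynomial ensemble. For a generic $C^\infty$ terminal cost, no reduction with a Hölder continuous outer function exists, whatever the dimensions. For a linear terminal cost, a $C^k$ reduction needs at least $(k-1)/4$ states, so there is no $C^\infty$ reduction.

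## 1. Introduction

Optimal control problems with uncertain parameters come in two forms, according to whether the parameter enters the state equation. Let $U\subset\mathbb R^{n_u}$ be compact, and let $\mathcal U$ be the set of Borel functions $u:[0,1]\to U$. Motivated by the search for moving targets, Phelps, Gong, Royset, Walton, and Kaminer (2014) study the following form.

**Problem B.** Minimize over $u\in\mathcal U$ the functional

$$J(u)=\int_\Omega\Big[F(x(1),\omega)+G\Big(\int_0^1 r(x(t),u(t),t,\omega)\,dt\Big)\Big]p(\omega)\,d\omega,\tag{1}$$

where $\dot x=f(x,u)$ and $x(0)=x_0\in\mathbb R^{n_x}$.

Here $p$ is a continuous probability density on a compact set $\Omega\subset\mathbb R^{n_\omega}$, and $r$ takes values in $\mathbb R^K$. The *standing assumptions* on Problem B (Assumptions 1–3 of that paper) require that the trajectories stay in a compact set, that $f,r,G$ be $C^1$ with $r_x$ Lipschitz, and that $F$ and $\nabla_xF$ be continuous. The second form is the ensemble problem of Ruths and Li (2012), which we take with control-affine dynamics.

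**Problem E.** Minimize over $u\in\mathcal U$ the functional

$$\Phi(u)=\int_\Theta\Big[\varphi(\xi(1,\theta),\theta)+\int_0^1L(\xi(t,\theta),u(t),\theta)\,dt\Big]p_0(\theta)\,d\theta,$$

where

$$\dot\xi=h_0(\xi,\theta)+\sum_{i=1}^{n_u}u_ih_i(\xi,\theta),\qquad \xi(0,\theta)=\xi_0(\theta)\in\mathbb R^{n_\xi}.\tag{2}$$

Here $\Theta$ is a compact box and $p_0$ is a continuous probability density.

Phelps et al. (2014) describe the ensemble problem as the more general one, because its parameter also acts on the dynamics. That comparison concerns the way the problems are written. We ask whether it holds for the problems themselves.

We say that Problem E *reduces* to a Problem B if $J(u)=\Phi(u)$ for every $u\in\mathcal U$. The dimensions $n_x,n_\omega,K$ may be any finite numbers. The two problems then have the same minimizers, also after any common penalty or constraint on $u$ is added.

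A reduction looks unlikely. The ensemble carries a continuum of states, which are moved by flows that do not commute. Problem B has finitely many states, and everything else that it remembers is accumulated by addition. Nevertheless, we prove the following.

1. If the data of Problem E are real analytic and its trajectories are bounded, then for every finite $k\ge2$ it reduces to a Problem B with $C^k$ data that satisfies the standing assumptions (Theorem 1).
2. For a two-state polynomial ensemble and a generic $C^\infty$ terminal cost, there is no reduction satisfying the standing assumptions, even if $G$ is only required to be Hölder continuous (Theorem 2).
3. For the same ensemble and a linear terminal cost, every reduction with $C^k$ data has $n_x\ge(k-1)/4$ (Theorem 3).

Work on uncertain dynamics has concentrated on optimality conditions and on approximation by finitely many parameter values (Bettiol & Khalil, 2019; Melnikov & Milz, 2024; Phelps, Royset, & Gong, 2016; Scagliotti, 2023). The closest work on our question is realization theory. It characterizes the input–output maps produced exactly by a finite-dimensional system through finite-rank conditions (Brockett, 1976; Fliess, 1983; Jakubczyk, 1980), which ensembles typically violate. Without such conditions, approximation results are known, by bilinear systems (Fliess, 1981; Sussmann, 1976) and by sums of nonlinear functions of linear measurements (see, e.g., Krylov & Penkin, 2026). The form of (1) also recalls the superpositions of Kolmogorov (1957), for which differentiability is a real obstruction (Vitushkin & Henkin, 1967). We know of no earlier exact reduction of nonlinear ensembles to (1), and of no earlier proof that such a reduction can fail.

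Several of our tools are borrowed. Free nilpotent groups serve as models for systems of vector fields in Rothschild and Stein (1976), and solving an overdetermined system degree by degree is standard (Spencer, 1969). Summability of Taylor coefficients with an exponent below one is familiar from parametric equations (Cohen, DeVore, & Schwab, 2011). The correlation argument behind Theorem 2 comes from communication and circuit complexity (Chor & Goldreich, 1988; Hajnal, Maass, Pudlák, Szegedy, & Turán, 1993).

Section 2 rewrites the ensemble as a Volterra equation whose kernel is a smooth function of one deterministic state. Section 3 solves that equation by a series and builds the reduction. Section 4 proves the two negative results, and Section 5 gives applications.

## 2. Reformulation of Problem E

The reduction is proved under the following conditions.

**Assumption 1.** The solutions of (2) exist on $[0,1]$ and stay in one compact set for all $u\in\mathcal U$ and $\theta\in\Theta$.

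**Assumption 2.** The functions $h_i,\xi_0,\varphi,L$ are real analytic for $\xi\in\mathbb R^{n_\xi}$, $u\in\mathbb R^{n_u}$ and $\theta$ in a neighborhood of $\Theta$.

Analytic dependence on time can be included by adding a clock to $\xi$. We set $u_0=1$. Since

$$\varphi(\xi(1),\theta)=\int_0^1\Big[\varphi(\xi_0(\theta),\theta)+\nabla_\xi\varphi\cdot\sum_{i=0}^{n_u}u_ih_i\Big]dt,$$

the terminal cost can be absorbed into $L$. We therefore take $\varphi=0$ in the proofs of Sections 2 and 3. Fix an integer $k\ge2$, and put

$$\frac1q=2(k+1)^2+2,\qquad \kappa=2k+\frac1q,\qquad m=2^\kappa.\tag{3}$$

We first define the deterministic system. Let $\mathfrak L$ be the free Lie algebra on generators $e_0,\dots,e_{n_u}$, and let $\mathfrak L_j$ be the span of the brackets of length at most $j$. In exponential coordinates, the free nilpotent group of step $m$ is the vector space $\mathfrak L_m\cong\mathbb R^{n_x}$. Let $f_W$, $W\in\mathfrak L_m$, be its left-invariant vector fields. The matrix of $W\mapsto f_W(x)$ is unipotent and polynomial in $x$, so its inverse is polynomial too. The state equation is

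$$\dot x=\sum_{i=0}^{n_u}u_if_{e_i}(x),\qquad x(0)=0.\tag{4}$$

This system is triangular, and the primitives $\int_0^tu_i$ are among its coordinates. Its trajectories lie in a compact box $X$ and satisfy $|\dot x|_\infty\le V$ for a constant $V$.

**Lemma 1.** *Suppose that Assumptions 1–2 hold. There are real analytic functions $P(z,\theta)$ and $R_\alpha(\xi,x,u,\theta)$, indexed by the multi-indices with $|\alpha|=\kappa$ and with $R_\alpha$ affine in $u$, such that for all $u,t,\theta$*

$$\xi(t,\theta)=P(x(t),\theta)+\sum_{|\alpha|=\kappa}\int_0^tR_\alpha(\xi(\tau,\theta),x(\tau),u(\tau),\theta)\,(x(t)-x(\tau))^\alpha\,d\tau.\tag{5}$$

**Proof.** Let $W\mapsto h_W$ be the Lie algebra homomorphism that sends $e_i$ to the vector field $h_i\cdot\partial_\xi$. Put $D_W=h_W+f_W$ for $W\in\mathfrak L_m$. The two summands act on different variables, so

$$[D_W,D_{W'}]=D_{[W,W']}\qquad\text{for }W,W'\in\mathfrak L_{m/2}.$$

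We consider $\mathbb R^{n_\xi}$-valued functions of $(\xi,x,z,\theta)$ that are polynomial in $(x,z)$ and analytic in $(\xi,\theta)$. We grade them by their degree in $y=z-x$. The operator $D_W$ acts with $z$ fixed. Hence, for $a=a(\xi,x,\theta)$,

$$D_W(ay^\alpha)=(D_Wa)y^\alpha-a\,\partial_Wy^\alpha,\qquad \partial_W=f_W(x)\cdot\partial_y.\tag{6}$$

We claim that for $j=0,\dots,\kappa$ there is a function $\Pi_j$, equal to $\xi$ at $y=0$, such that $E_W=D_W\Pi_j$ is homogeneous of degree $j$ in $y$ for every $W\in\mathfrak L_{m/2^j}$.

For $j=0$ take $\Pi_0=\xi$. Suppose that $\Pi_j$ is given with $j<\kappa$, and let $W,W'\in\mathfrak L_{m/2^{j+1}}$. Then

$$D_WE_{W'}-D_{W'}E_W=E_{[W,W']},$$

and the right side is homogeneous of degree $j$. By (6), the terms of degree $j-1$ give

$$\partial_WE_{W'}=\partial_{W'}E_W.\tag{7}$$

Choose a basis $(W_a)$ of $\mathfrak L_m$ whose first $s$ elements span $\mathfrak L_{m/2^{j+1}}$. Write $y=\sum_ay_af_{W_a}(x)$, so that $\partial_{W_a}=\partial/\partial y_a$, and define

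$$Q=\int_0^1\sum_{a\le s}y_a\,E_{W_a}(\lambda y_1,\dots,\lambda y_s,y_{s+1},\dots,y_{n_x})\,d\lambda.$$

This function belongs to our class and is homogeneous of degree $j+1$. By (7) and the Poincaré lemma, $\partial_WQ=E_W$ for $W\in\mathfrak L_{m/2^{j+1}}$. By (6), $\Pi_{j+1}=\Pi_j+Q$ then has the required property. The claim follows.

For $\Pi=\Pi_\kappa$ we can therefore write $\sum_iu_iD_{e_i}\Pi=\sum_{|\alpha|=\kappa}R_\alpha y^\alpha$. Along a trajectory, this is the derivative of $\tau\mapsto\Pi(\xi(\tau),x(\tau),z,\theta)$. Integrating from $0$ to $t$ and setting $z=x(t)$ gives (5), with $P(z,\theta)=\Pi(\xi_0(\theta),0,z,\theta)$. □

**Remark 1.** A truncated Chen–Fliess series has a remainder of high order in $t-\tau$, but only of first order in the top coordinates of the state increment. In (5) the remainder has order $\kappa$ in every coordinate of $x(t)-x(\tau)$. This is what makes the kernel smooth, and it is the reason why the step is $2^\kappa$ and not $\kappa$.

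Let $Z=X\times U'\times[0,1]\times\Theta$, where $U'$ is a box containing $U$. On $C^k(Z)$ we use the submultiplicative norm

$$\|\rho\|=\sum_{|\beta|\le k}\frac{\sup_Z|\partial^\beta\rho|}{\beta!}.$$

Throughout, $\chi:\mathbb R\to[0,1]$ is a smooth function that equals one on $[-1,1]$ and is supported in $[-2,2]$. The next lemma separates the variables in the kernel of (5).

**Lemma 2.** *For $|\alpha|=\kappa$ and $\Lambda\ge0$ there are real functions $\phi_j,\rho_j\in C^k(X\times[0,1])$ such that*

$$1_{\{\tau<t\}}\,e^{-\Lambda(t-\tau)}(z-x)^\alpha=\sum_j\phi_j(z,t)\rho_j(x,\tau)\quad\text{whenever }|z-x|_\infty\le V|t-\tau|,$$

*and $\sum_j(\|\phi_j\|\|\rho_j\|)^q\le\Gamma(\Lambda)$. Here $\Gamma(\Lambda)$ is finite and tends to zero as $\Lambda\to\infty$.*

**Proof.** Put $b(s)=\chi(s)-\chi(2s)$ for $s>0$ and $b(s)=0$ otherwise. Then $b$ is supported in $[1/2,2]$. For $|s|\le1$, the sum of $b(s/\delta)$ over $\delta=1,\frac12,\frac14,\dots$ equals $1_{\{s>0\}}$.

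Cutting off $y^\alpha$ and extending it periodically gives

$$y^\alpha=\sum_{\nu\in\mathbb Z^{n_x}}c_\nu e^{\mathrm i\pi\nu\cdot y/(3V)}\qquad\text{for }|y|_\infty\le2V,$$

where $c_\nu$ decays faster than any power of $|\nu|$. Similarly, for $|s|\le1$,

$$b(s/\delta)e^{-\Lambda s}=\sum_{n\in\mathbb Z}b_{\delta n}e^{\mathrm i\pi ns/2},\qquad |b_{\delta n}|\le C_A\,\delta\,(1+\delta|n|)^{-A}e^{-\Lambda\delta/4},$$

for every $A$. The bound holds because each derivative of $b(s)e^{-\Lambda\delta s}$ is $O(e^{-\Lambda\delta/4})$.

If $b((t-\tau)/\delta)\ne0$, then $|z-x|_\infty\le2V\delta$. The kernel is therefore equal to

$$\sum_{\delta,\nu,n}\delta^\kappa c_\nu b_{\delta n}\,E_{\delta\nu n}(z,t)\overline{E_{\delta\nu n}(x,\tau)},\qquad E_{\delta\nu n}(z,t)=e^{\mathrm i\pi(\nu\cdot z/(3V\delta)+nt/2)}.$$

We have $\|E_{\delta\nu n}\|\le C\delta^{-k}(1+|\nu|)^k(1+\delta|n|)^k$. For fixed $\delta$, the $q$th powers of the products of norms thus sum to at most

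$$C\delta^{q(\kappa+1-2k)-1}e^{-q\Lambda\delta/4}=C\delta^qe^{-q\Lambda\delta/4}.$$

The sum over dyadic $\delta$ is finite, and it tends to zero as $\Lambda\to\infty$ by dominated convergence. Taking real parts splits each term into two real products. □

## 3. Reduction to Problem B

We first expand the cost near one control. A function $\rho\in C^k(Z)$ is identified with its value $\rho(x(t),u(t),t,\theta)$ along (4), and we write

$$[\rho](u,\theta)=\int_0^1\rho(x(t),u(t),t,\theta)\,dt.$$

Fix $\bar u\in\mathcal U$, with trajectories $\bar x$ and $\bar\xi$. For $0<\epsilon\le1$ define

$$\mathcal U_\epsilon=\{u\in\mathcal U:\sup_t|x(t)-\bar x(t)|_\infty\le\epsilon\},\qquad \|\rho\|_\epsilon=\max\Big\{\sup_{\mathcal U_\epsilon\times\Theta}|[\rho]|,\ \epsilon\|\rho\|\Big\}.$$

Then $\|\cdot\|_\epsilon$ is a norm, and $\|\rho\|_\epsilon\le\|\rho\|$.

Let $\mathcal Q$ be the set of functions $w$ on $\mathcal U_\epsilon\times[0,1]\times\Theta$ that have an expansion

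$$w=\sum_jc_j\,\rho_{j0}\,[\rho_{j1}]\cdots[\rho_{jd_j}],\qquad \|\rho_{j0}\|\le1,\quad\|\rho_{jl}\|_\epsilon\le1\ \ (l\ge1),\tag{8}$$

with $d_j\ge0$ and $\sum_j|c_j|^q9^{d_j}<\infty$. The *size* $S(w)$ is the infimum of this sum over all expansions. For vectors we add the sizes of the components. Directly from the definition,

$$\sup|w|\le S(w)^{1/q},\qquad S\Big(\sum_lw_l\Big)\le\sum_lS(w_l),\qquad S(ww')\le S(w)S(w'),$$

$$S(\rho)\le\|\rho\|^q,\qquad S([\rho])\le9\|\rho\|_\epsilon^q,\qquad S\Big(\int_0^1w\,dt\Big)\le9S(w).$$

The second inequality holds for countable sums, so $\mathcal Q$ is complete in the metric $S(w-w')$. Define

$$(I_\alpha^\Lambda w)(t)=\int_0^te^{-\Lambda(t-\tau)}w(\tau)(x(t)-x(\tau))^\alpha\,d\tau.$$

Lemma 2 gives $I^\Lambda_\alpha w=\sum_j\phi_j\int_0^1\rho_jw\,d\tau$, and therefore

$$S(I_\alpha^\Lambda w)\le9\,\Gamma(\Lambda)\,S(w).\tag{9}$$

**Lemma 3.** *Suppose that Assumptions 1–2 hold. There is an $\epsilon\in(0,1]$ with the following property. For every $\bar u\in\mathcal U$ there are numbers $c_j$, integers $d_j\ge1$ and functions $\rho_j$ with $\|\rho_j\|_\epsilon\le1$ such that*

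$$\int_0^1L(\xi,u,\theta)\,dt=\sum_jc_j[\rho_j]^{d_j}\quad\text{on }\mathcal U_\epsilon\times\Theta,\qquad \sum_j(3^{d_j}|c_j|)^q<\infty.\tag{10}$$

**Proof.** All constants in this proof are independent of $\bar u$ and $\epsilon$.

*Step 1: a reference function.* Let $\phi_{\alpha j},\rho_{\alpha j}$ be given by Lemma 2 with $\Lambda=0$. Define

$$a_{\alpha j}(\theta)=\int_0^1\rho_{\alpha j}(\bar x,\tau)R_\alpha(\bar\xi,\bar x,\bar u,\theta)\,d\tau,\qquad \Xi(x,t,\theta)=P(x,\theta)+\sum_{\alpha,j}\phi_{\alpha j}(x,t)a_{\alpha j}(\theta).$$

By Assumption 1 and the variational equations, the derivatives of $\bar\xi$ in $\theta$ up to order $k$ are uniformly bounded. Hence $\|a_{\alpha j}\|\le C\|\rho_{\alpha j}\|$ and $\|\Xi\|\le C$. By (5), $\Xi(\bar x(t),t,\theta)=\bar\xi(t,\theta)$.

Let $g$ be $L$ or one of the $R_\alpha$, and suppress all its arguments except $\xi$. It extends holomorphically to a fixed complex neighborhood of a compact set containing all the values of $(\Xi,x,u,\theta)$. By Cauchy's estimates and the chain rule, the Taylor coefficients $g_\nu=\partial_\xi^\nu g(\Xi)/\nu!$ satisfy $\|g_\nu\|\le C^{1+|\nu|}$. Consequently there is a $\varrho_0>0$ such that, if $S(\eta),S(\eta')\le\varrho\le\varrho_0$, then

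$$g(\Xi+\eta)=g(\Xi)+g'(\Xi)\eta+\tilde g(\eta)\in\mathcal Q,\qquad S(\tilde g(\eta)-\tilde g(\eta'))\le C\varrho\,S(\eta-\eta').\tag{11}$$

Here $\tilde g(\eta)=\sum_{|\nu|\ge2}g_\nu\eta^\nu$, and we have used $S(\eta^\nu-\eta'^\nu)\le|\nu|\varrho^{|\nu|-1}S(\eta-\eta')$.

*Step 2: the residual.* Substituting $\xi=\Xi+\eta$ in (5) gives

$$\eta=\eta_0+\sum_\alpha I^0_\alpha\big(R'_\alpha(\Xi)\eta+\tilde R_\alpha(\eta)\big),\tag{12}$$

where

$$\eta_0=\sum_{\alpha,j}\phi_{\alpha j}[\psi_{\alpha j}],\qquad \psi_{\alpha j}=\rho_{\alpha j}R_\alpha(\Xi)-a_{\alpha j}.$$

Each $\psi=\psi_{\alpha j}$ is affine in $u$, satisfies $[\psi](\bar u,\theta)=0$, and has $\|\psi\|\le C\|\rho_{\alpha j}\|$. Thus, for $u\in\mathcal U_\epsilon$,

$$[\psi](u,\theta)=\int_0^1\big(\psi(x,u,t,\theta)-\psi(\bar x,u,t,\theta)\big)dt+\sum_{i\ge1}\int_0^1\psi_{u_i}(\bar x,t,\theta)(u_i-\bar u_i)\,dt.$$

The first integral is $O(\epsilon\|\psi\|)$. So are the others, after an integration by parts, because $|\int_0^t(u_i-\bar u_i)|\le\epsilon$ and $t\mapsto\psi_{u_i}(\bar x(t),t,\theta)$ has Lipschitz constant $O(\|\psi\|)$. Hence $\|\psi\|_\epsilon\le C\epsilon\|\psi\|$, and $S(\eta_0)\le C\epsilon^q$.

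*Step 3: a fixed point.* With $\eta=e^{\Lambda t}\zeta$, equation (12) becomes

$$\zeta=e^{-\Lambda t}\eta_0+\sum_\alpha I^\Lambda_\alpha\big(R'_\alpha(\Xi)\zeta\big)+\sum_\alpha I^\Lambda_\alpha\big(e^{-\Lambda t}\tilde R_\alpha(e^{\Lambda t}\zeta)\big).$$

We make three choices, in this order.

- By (9), choose $\Lambda$ so that the first sum has Lipschitz constant at most $1/4$ in the metric of $\mathcal Q$.
- By (11), choose $\varrho$ so that, on the ball $S(\zeta)\le\varrho$, we have $S(e^{\Lambda t}\zeta)\le\varrho_0$ and the second sum has Lipschitz constant at most $1/4$.
- By Step 2, choose $\epsilon$ so that $S(e^{-\Lambda t}\eta_0)\le\varrho/2$.

The right side is then a contraction of the ball into itself, and it has a fixed point. For each $(u,\theta)\in\mathcal U_\epsilon\times\Theta$, the corresponding function $\Xi+\eta$ is a bounded solution of (5). By Gronwall's inequality it equals $\xi$. By (11), $L(\xi,u,\theta)\in\mathcal Q$.

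*Step 4: polarization.* Integrating (8) in time expresses $\int_0^1L\,dt$ as a series of terms $c\,[\rho_1]\cdots[\rho_d]$, with $d\ge1$, $\|\rho_l\|_\epsilon\le1$ and $\sum|c|^q9^d<\infty$. We apply to each term the identity

$$y_1\cdots y_d=\frac{d^d}{2^dd!}\sum_{s\in\{\pm1\}^d}s_1\cdots s_d\Big(\frac{s_1y_1+\dots+s_dy_d}{d}\Big)^d.$$

It produces $2^d$ powers $[\rho]^d$ with $\|\rho\|_\epsilon\le1$, each with a coefficient of modulus at most $(e/2)^d|c|$. Since $2^d(3e/2)^{dq}\le9^d$, we obtain (10). □

It remains to join the local expansions and to store their terms in one extra scalar parameter.

**Theorem 1.** *Suppose that Assumptions 1–2 hold, and let $k\ge2$ be finite. Then Problem E reduces to a Problem B with the polynomial dynamics (4), with $F=0$, with $r$ and $G$ of class $C^k$, and with*

$$\Omega=\Theta\times[0,1],\qquad p(\theta,\sigma)=p_0(\theta).$$

*This Problem B satisfies the standing assumptions, and its dynamics depend only on $k$ and $n_u$.*

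**Proof.** Let $\epsilon$ be as in Lemma 3. Divide $[0,1]$ into finitely many intervals of length at most $\epsilon/(4V)$. In each of them choose a smooth function $b_l\ge0$ with integral one. Put $r^0(x,t)=(b_l(t)x)_l$ and $z(u)=[r^0]$. Since $|\dot x|_\infty\le V$,

$$|z(u)-z(\bar u)|_\infty<\epsilon/2\quad\Longrightarrow\quad u\in\mathcal U_\epsilon.$$

Cover the closure of the bounded set $z(\mathcal U)$ by finitely many open cubes of radius $\epsilon/2$ centered at points $z(\bar u)$. Take a smooth, compactly supported partition of unity subordinate to this cover. Multiply each local expansion (10) by the corresponding member of the partition, and merge the series. On $\mathcal U\times\Theta$ this gives

$$\int_0^1L\,dt=\sum_{j\ge1}c_j\,\chi_j(z(u))\,[\rho_j]^{d_j}.\tag{13}$$

Here the $\chi_j$ come from a finite list, $\|\rho_j\|\le1/\epsilon$, and $|[\rho_j]|\le1$ whenever $\chi_j(z(u))\ne0$. Ordering the terms by decreasing $3^{d_j}|c_j|$, we also have $3^{d_j}|c_j|\le Cj^{-1/q}$.

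Let $\beta_j$ be a smooth function supported in $(1/(j+1),1/j)$ and equal to one on the middle third of this interval. Let $\mu_j$ be a smooth function with integral one, supported in that middle third. By scaling, we may take

$$\|\beta_j\|_{C^k}\le Cj^{2k},\qquad\|\mu_j\|_{C^k}\le Cj^{2k+2}.$$

Put $g_d(s)=s^d\chi(s)$, so that $\|g_d\|_{C^k}\le C3^d$. Define

$$r=\Big(r^0,\ \sum_jj^{-2k-2}\beta_j(\sigma)\rho_j,\ \sigma\Big),\qquad G(z,s,\sigma)=\sum_jc_j\,\chi_j(z)\,\mu_j(\sigma)\,g_{d_j}(j^{2k+2}s).$$

The $j$th term in $r$ has $C^k$ norm $O(j^{-2})$. By (3), the $j$th term in $G$ has $C^k$ norm $O(j^{2(k+1)^2-1/q})=O(j^{-2})$. Both series therefore converge in $C^k$, and $r$ extends from the box $Z\times[0,1]$ to a $C^k$ function on the whole space.

For $\sigma$ in the support of $\mu_j$,

$$\int_0^1r\,dt=\big(z(u),\ j^{-2k-2}[\rho_j],\ \sigma\big).$$

Hence $\int_0^1G(\int_0^1r\,dt)\,d\sigma$ equals the right side of (13). Integration against $p_0$ gives $J=\Phi$. The standing assumptions hold because $k\ge2$ and the trajectories of (4) lie in $X$. □

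**Remark 2.** Theorem 1 is an existence result. Already for $k=2$, the system (4) contains brackets of length $2^{24}$. We have not tried to optimize (3), and we claim no computational gain.

**Example 1.** Let $U=[-1,1]^2$, $\Theta=[0,1]$, $p_0=1$ and $L=0$, and consider

$$\dot\xi_1=-\theta\xi_1+u_1,\qquad\dot\xi_2=\xi_1u_2,\qquad\xi(0)=0.$$

Then

$$\xi_1(1,\theta)=e^{-\theta}\int_0^1e^{\theta s}u_1(s)\,ds,\qquad \xi_2(1,\theta)=\iint_{s<t}e^{\theta s}u_1(s)\,e^{-\theta t}u_2(t)\,ds\,dt.\tag{14}$$

These quantities and their derivatives in $\theta$ are bounded by one in modulus. We write $\Phi_\varphi$ for the cost with terminal cost $\varphi$. By Theorem 1, $\Phi_\varphi$ has a $C^k$ reduction for every real analytic $\varphi$ and every finite $k$.

## 4. Limits of the reduction

This section uses Example 1 to show that neither the analyticity of the data nor the finiteness of $k$ can be dropped from Theorem 1.

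For $n\ge1$, let $\mathcal J_n$ be the set of complex-valued functionals of the form (1) on $\mathcal U$ with the following properties:

- $n_x=K=n$, the function $f$ is $C^1$, and all trajectories exist on $[0,1]$;
- $\omega$ ranges over an arbitrary probability space;
- $F$ and $r$ are measurable, and $|F|,\ |r|_\infty,\ |G|\le n$;
- $|G(z)-G(z')|\le n|z-z'|_\infty^{1/n}$ whenever $|z-z'|_\infty\le1$.

A sum of four elements of $\mathcal J_n$ with coefficients of modulus one lies in $\mathcal J_{4n}$. To see this, take the product of the systems and of the probability spaces. Closures below are taken in the supremum norm on $\mathcal U$.

The first lemma will let us hide a choice of sign from any system with $n$ states.

**Lemma 4.** *Let $T:[-1,1]^{2n+1}\to\mathbb R^n$ be continuous. There is a point $v$ with $T(v)=T(-v)$ that has at least $n+1$ coordinates equal to $\pm1$.*

**Proof.** The points with at least $n+1$ such coordinates form the $n$-skeleton of the cube. This set is symmetric and $(n-1)$-connected. It therefore receives a continuous odd map from $S^n$: extend inductively from the equator over one hemisphere, and reflect. The Borsuk–Ulam theorem states that every continuous map $S^n\to\mathbb R^n$ identifies a pair of antipodal points (see Matoušek, 2003). Apply it to the composition with $T$. □

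For $Q\times Q$ matrices, write $\langle A,H\rangle=Q^{-2}\sum_{a,b}A_{ab}\overline{H_{ab}}$.

**Lemma 5.** *Let $H$ have entries of modulus one and orthogonal rows. Let $G$ be as in the definition of $\mathcal J_n$, and let $A_{ab}=G(z_a+z'_b)$ with $z_a,z_b'\in[-n,n]^n$. Then*

$$|\langle A,H\rangle|\le C_nQ^{-1/(8n^2)}.$$

*The same bound holds for a constant matrix with entries of modulus at most $n$.*

**Proof.** The operator norm of $H$ is $\sqrt Q$. Hence the indicator of any product set of indices has correlation at most $Q^{-1/2}$ with $H$ (Lindsey's lemma). This proves the last claim.

Round $z_a$ and $z'_b$ to a grid of mesh $\delta=Q^{-1/(8n)}$. This changes each entry of $A$ by $O(\delta^{1/n})$. The rounded matrix is constant on each of $O(\delta^{-2n})$ product sets. Therefore $|\langle A,H\rangle|\le C_n(\delta^{1/n}+\delta^{-2n}Q^{-1/2})$, which gives the bound. □

**Lemma 6.** *For all $n$ and $k$, there are smooth complex-valued functions $\varphi$ on $[-1,1]^2\times[0,1]$, of arbitrarily small $C^k$ norm, such that $\Phi_\varphi\notin\overline{\mathcal J_n}$.*

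**Proof.** Put $D=2n+1$ and fix distinct points $\theta_1,\dots,\theta_D\in(0,1)$. Constants below depend only on these points and on $n$ and $k$.

*Step 1: pulses.* Let $I\subset[0,1]$ be an interval of length $\Delta$, and fix a sign. There is a linear map $v\mapsto w_v$ from $\mathbb R^D$ to the step functions on $I$ such that

$$|w_v|\le|v|_\infty,\qquad\int_Ie^{\pm\theta_lt}w_v(t)\,dt=c\Delta^Dv_l,\quad l=1,\dots,D,\tag{15}$$

where $c>0$ is a constant. Indeed, take $w_v$ constant on $D$ equal subintervals. The resulting linear system is a Vandermonde system with nodes $e^{\pm\theta_l\Delta/D}$, whose rows are scaled by factors of order $\Delta$. The distances between the nodes are of order $\Delta$, so the inverse matrix is $O(\Delta^{-D})$.

For a large integer $N$, set

$$\Delta=\frac1{4DN},\qquad\gamma=c\Delta^D,\qquad\gamma_0=c2^{-D},\qquad\lambda=\frac{\pi}{4\gamma^2}.$$

Choose a smooth function $\phi\ge0$ with integral one, supported in $[-1,1]$, and define

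$$\varphi_N(\xi,\theta)=\xi_1e^{\mathrm i\lambda\xi_2}\sum_{l=1}^D\lambda^2\phi\big(\lambda^2(\theta-\theta_l)\big).$$

Then $\|\varphi_N\|_{C^k}\le C\lambda^{2k+2}$. Since $|\partial_\theta\xi_i|\le1$, we have, uniformly in $u$,

$$\Phi_{\varphi_N}(u)=\sum_l\xi_1(1,\theta_l)e^{\mathrm i\lambda\xi_2(1,\theta_l)}+O(1/\lambda).\tag{16}$$

*Step 2: controls that the deterministic state cannot distinguish.* Fix $J\in\mathcal J_n$. Divide $[0,1/2]$ into consecutive intervals $I_1,I_1',\dots,I_{DN},I'_{DN}$ of length $\Delta$. On $I_j$ we use $u=(w_v,0)$, with the plus sign in (15). On $I'_j$ we use $u=(0,w_v)$, with the minus sign.

Go through the intervals from left to right. On each one, apply Lemma 4 to the map that sends $v$ to the state of $J$ at the right endpoint. This gives a vector $v$, with at least $n+1$ entries $\pm1$, such that $w_v$ and $-w_v$ lead to the same state.

Since $D=2n+1$, the vectors chosen on $I_j$ and $I'_j$ have entries $\pm1$ at a common index. One index $l_*$ therefore serves for at least $N$ values of $j$. Select $N$ such pairs of intervals. Replacing $v$ by $-v$ where necessary, assume that $v_{l_*}=1$ on all of them.

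For $a,b\in\{\pm1\}^N$, define a control $u^{ab}$ as follows. On the $\nu$th selected pair, multiply the two pulses by $a_\nu$ and $b_\nu$, respectively. Leave the other pulses unchanged. On $[1/2,1]$ use $(w_v,0)$, with the plus sign and with $v$ the $l_*$th unit vector.

The state of $J$ at every division point, and at $t=1$, does not depend on $(a,b)$. Hence the terminal cost does not depend on $(a,b)$, and for each $\omega$

$$\int_0^1r\,dt=z_a(\omega)+z'_b(\omega),\qquad z_a(\omega),z'_b(\omega)\in[-n,n]^n.\tag{17}$$

*Step 3: the response of the ensemble.* By (14) and (15), along $u^{ab}$,

$$\xi_2(1,\theta_{l_*})=\gamma^2\sum_{\mu\le\nu}a_\mu b_\nu+\ell(a)+\ell'(b)$$

for some real functions $\ell$ and $\ell'$. Put $H_{ab}=\exp(\mathrm i\lambda\xi_2(1,\theta_{l_*}))$. For $a\ne a'$,

$$\Big|\sum_bH_{ab}\overline{H_{a'b}}\Big|=\prod_{\nu=1}^N\Big|2\cos\Big(\frac\pi4\sum_{\mu\le\nu}(a_\mu-a'_\mu)\Big)\Big|=0,$$

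because the factor vanishes at the first index where $a$ and $a'$ differ. Lemma 5 with $Q=2^N$, applied to (17) and averaged over $\omega$, now gives

$$|\langle J(u^{ab}),H\rangle|\le C2^{-N/(8n^2)}.$$

On the other hand, $\xi_1(1,\theta_l)=e^{-\theta_l}\gamma_01_{\{l=l_*\}}+O(N\gamma)$, and $N\gamma\to0$. By (16),

$$|\langle\Phi_{\varphi_N}(u^{ab}),H\rangle|\ge\gamma_0/3$$

for all large $N$, with a threshold that does not depend on $J$.

Take $\varphi=\lambda^{-2k-3}\varphi_N$. This function does not depend on $J$, and its $C^k$ norm tends to zero. Moreover,

$$\inf_{J\in\mathcal J_n}\ \sup_u|\Phi_\varphi(u)-J(u)|\ge\tfrac13\gamma_0\lambda^{-2k-3}-C2^{-N/(8n^2)}.$$

The right side is positive for large $N$, since $\lambda$ grows only polynomially in $N$. □

**Theorem 2.** *For every real $\varphi$ outside a meagre subset of $C^\infty([-1,1]^2\times[0,1])$, the problem in Example 1 does not reduce to any Problem B with the following properties: $f$ is $C^1$ and its trajectories exist on $[0,1]$; $F$ and $r$ are measurable and uniformly bounded along these trajectories; and $G$ is Hölder continuous on bounded sets. The dimensions $n_x,n_\omega,K$ are arbitrary. In particular, no reduction satisfies the standing assumptions.*

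**Proof.** Every such cost belongs to some $\mathcal J_n$. To see this, add dummy coordinates, truncate $F$ and $r$, and compose $G$ with the projection onto a large cube. It is therefore enough to show that each closed set

$$\mathcal S_n=\{\varphi:\Phi_\varphi\in\overline{\mathcal J_n}\}$$

has empty interior.

Suppose that $\mathcal S_n$ has an interior point. Then, for some $k$, the set $\mathcal S_n-\mathcal S_n$ contains every real smooth function of sufficiently small $C^k$ norm. Taking real and imaginary parts, we find that $\Phi_\varphi\in\overline{\mathcal J_{4n}}$ for every complex smooth $\varphi$ of sufficiently small $C^k$ norm. This contradicts Lemma 6. □

Since $C^\infty([-1,1]^2\times[0,1])$ is a Baire space, the terminal costs without a reduction are dense in it. We turn to the role of $k$.

**Theorem 3.** *Take $\varphi=\xi_2$ in Example 1. If this problem reduces to a Problem B in which $f,F,r,G$ are of class $C^k$, $k\ge2$, then $k\le4n_x+1$. In particular, it has no reduction with $C^\infty$ data.*

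**Proof.** We compare second variations at $u=0$. Let $\bar x$ be the trajectory of the zero control, and put $\bar z(\omega)=\int_0^1r(\bar x,0,t,\omega)\,dt$. Define

$$\bar F(x)=\int_\Omega F(x,\omega)\,p\,d\omega,\qquad \mathbf H=\lambda^Tf+\int_\Omega\nabla G(\bar z(\omega))\cdot r\,p\,d\omega,$$

where $\dot\lambda=-\mathbf H_x$ and $\lambda(1)=\nabla\bar F(\bar x(1))$. This is the Hamiltonian of Phelps et al. (2014).

All derivatives below are evaluated along $(\bar x,0)$. Let $\dot\Psi=f_x\Psi$ with $\Psi(0)=I$, and define

$$b_i=\Psi^{-1}f_{u_i},\qquad g_i(s,\omega)=r_{u_i}(s,\omega)+\Big(\int_s^1r_x\Psi\,dt\Big)b_i(s),$$

$$Y(s)=\Psi(1)^T\bar F_{xx}\Psi(1)+\int_s^1\Psi^T\mathbf H_{xx}\Psi\,dt,\qquad c_i=Yb_i+\Psi^T\mathbf H_{xu_i},$$

$$T(s,t)=\int_\Omega g_1(s,\omega)^T\,\nabla^2G(\bar z(\omega))\,g_2(t,\omega)\,p\,d\omega.$$

The functions $b_i,c_i$ are $\mathbb R^{n_x}$-valued. They and $T$ are of class $C^{k-2}$.

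Take $u=(\epsilon_1v,\epsilon_2w)$, with $v,w$ bounded and disjointly supported. The first variations of the state are $y_1(t)=\Psi(t)\int_0^tb_1v$ and $y_2(t)=\Psi(t)\int_0^tb_2w$. By the chain rule and the usual second variation formula, at $\epsilon_1=\epsilon_2=0$,

$$\partial_{\epsilon_1}\partial_{\epsilon_2}J=\iint T(s,t)v(s)w(t)\,ds\,dt+y_1(1)^T\bar F_{xx}y_2(1)+\int_0^1\big(y_1^T\mathbf H_{xx}y_2+y_1^T\mathbf H_{xu_2}w+y_2^T\mathbf H_{xu_1}v\big)dt.$$

We compare the kernel of this bilinear form with that of $\Phi$, which is given by (14). This yields

$$T(s,t)+b_1(s)^Tc_2(t)=\int_0^1e^{\theta(s-t)}d\theta\quad(s<t),\qquad T(s,t)+c_1(s)^Tb_2(t)=0\quad(s>t).$$

For $0\le i,j<\lfloor k/2\rfloor$, apply $\partial_s^i\partial_t^j$ to both identities, let $(s,t)\to(\frac12,\frac12)$, and subtract. We obtain

$$\frac{(-1)^j}{i+j+1}=b_1^{(i)}(\tfrac12)^Tc_2^{(j)}(\tfrac12)-c_1^{(i)}(\tfrac12)^Tb_2^{(j)}(\tfrac12).$$

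Up to the signs of its columns, the matrix on the left is the Hilbert matrix, which is nonsingular. The matrix on the right has rank at most $2n_x$. Hence $\lfloor k/2\rfloor\le2n_x$. □

## 5. Application to pulse design and search

The robust inversion problem of Ruths and Li (2012) concerns spins with an uncertain frequency $\theta_1$ and an uncertain field strength $\theta_2$, each ranging over an interval. With the horizon $T$ rescaled to one, the dynamics are the Bloch equations

$$\dot\xi=T\,(\theta_2u_2,\ \theta_2u_1,\ \theta_1)\times\xi,\qquad\xi(0)=(0,0,1),\qquad|u|\le A.$$

The cost is a weighted sum of the mean of $\xi_3(1,\theta)$ and the energy $\int_0^1|u|^2dt$.

**Corollary 1.** *For every finite $k\ge2$, the robust inversion problem reduces to a Problem B with $C^k$ data and a three-dimensional parameter that satisfies the standing assumptions.*

**Proof.** The data are polynomial and $|\xi|=1$, so Theorem 1 applies. □

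Theorem 1 also applies to the Dubins searcher of Phelps et al. (2014) when its speed, its turning gain and a constant drift are uncertain. Suppose that the uncertain quantities range over a box and that the target moves with constant, possibly uncertain, velocity. Add a clock and the accumulated detection rate $\xi_*$ to the state, and take $\varphi=e^{-\xi_*}$. The Poisson scan rate is real analytic and bounded, so Assumptions 1–2 hold. The probability of non-detection is therefore exactly the cost of a Problem B. The new $r$ and $G$ need not be a detection rate and an exponential.

## 6. Conclusions

Whether uncertainty in the dynamics is more general than uncertainty in the cost depends on the regularity of the data. For real analytic control-affine ensembles with bounded trajectories it is not: the cost is exactly that of a Problem B with data of any prescribed finite smoothness. For $C^\infty$ terminal costs it is strictly more general, already for a two-state polynomial ensemble. For that ensemble and a linear terminal cost, the number of deterministic states must grow with the smoothness required of the reduction. Our lower bound on this number is linear in $k$, while our construction is doubly exponential in $k^2$, and we leave the true growth open. State constraints, and dynamics that are not affine in the control, are not treated here.
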